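# More Particles Can Make Variational Bayes with an Intractable Likelihood Worse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Bayes with intractable likelihood (VBIL) replaces the likelihood by an unbiased estimator built from $N$ particles. One of its uses is to refine a marginal of a factorized variational Bayes (VB) fit. We study how far its guarantees extend when the likelihood is estimated by a single importance sampler over $d$ latent variables.

For a scalar parameter, unrestricted variational factors and a log-concave posterior with bounded condition number, the refinement raises the square root of the Kullback-Leibler error by at most a multiple of $\sqrt{\log N}$, in every dimension. This order is attained, even when the importance density is optimized over all product densities.

Under a local limit condition, we identify the leading term of the VBIL objective when $N$ is tuned to give the log-likelihood estimator a fixed variance. It is a classical VB objective with a tempered latent distribution, whose temperature depends only on that variance.

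Finally, we consider linear regression with a well-conditioned, non-orthogonal design, $d$ proportional to the sample size, and the VB factor as importance density. There the excess error in the marginal of the noise precision is of order $\log N$, from $N=2$ up to a sharp exponential threshold. Tuning to any fixed variance makes VBIL inconsistent, although the VB fit it starts from is consistent.

**Keywords.** Importance sampling, importance weighted bound, marginal posterior, mean-field approximation, random energy model.

## 1 Introduction

Let $\theta$ be a parameter of interest, $\alpha\in\mathbb R^d$ a vector of latent variables or nuisance parameters, and $\pi(\theta)$ the marginal posterior given data $y$. Factorized VB ignores the dependence between $\theta$ and $\alpha$. The VBIL method of Tran, Nott and Kohn (2017) instead integrates $\alpha$ out by Monte Carlo, and puts the logarithm of the resulting likelihood estimate into the variational objective.

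Their theory rests on two assumptions about the error $z$ of the log-likelihood estimator. The first makes the mean of $z$ equal to minus half its variance. The second tunes the number of particles $N$ so that this variance is a constant $\sigma^2$. The noise then leaves the variational optimum unchanged, and its cost is only linear in $\sigma^2$.

In their Section 5.4 they use a factorized VB fit as the importance density and refit one marginal by VBIL. They show that the new marginal is at least as accurate as the old one if the two assumptions hold or $N$ is large enough, and they suggest that a rough likelihood estimate suffices in practice.

It is natural to hope for more. With one particle the procedure returns the VB marginal, with infinitely many it returns the best marginal in the family, and each added particle tightens the lower bound. One might therefore expect the guarantee to hold for every $N$, or at least whenever the variance is tuned. This paper shows that both extensions are false and quantifies their failure. All results concern the optimum of the objective, so they are unaffected by the choice of gradient estimator or step size.

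Section 2 sets up the problem. Section 3 gives a guarantee that does hold at every $N$. Write $\Delta_N$ for the Kullback-Leibler error of the VBIL marginal, so that $\Delta_1$ is the error of VB. For scalar $\theta$, unrestricted factors and a log-concave posterior with condition number $\kappa$,
$$\sqrt{\Delta_N}\le\sqrt{\Delta_1}+2\kappa^2\sqrt{\log N}.$$
For every $\kappa>1$ we construct such posteriors with $\Delta_1\le1/4$ and $\Delta_N\ge c\log N$, for all $N$ between a constant and $e^{cd}$. Optimizing the importance density over product densities does not help.

Section 4 considers variance tuning. When the log weight satisfies a local limit theorem with variance of order $d$, fixing the variance of $z$ at $\sigma^2$ makes its mean of order $-d$, with an explicit leading term. Section 5 applies this to Bayesian linear regression in the proportional regime, where we also obtain the exact leading constant of the loss for subexponential $N$.

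Several lines of work are related to ours. The expected log-likelihood estimate is the importance weighted bound of Burda et al. (2016). Domke and Sheldon (2018) study it as $N\to\infty$, and Geffner and Domke (2022) apply it to the local variables of hierarchical models. Chérief-Abdellatif et al. (2025) prove consistency and efficiency of its maximizer when each observation has its own latent variable of fixed dimension.

The closest work in high dimensions is Daudel et al. (2023). For log-normal and approximately log-normal weights, they show that the gap in the bound is unchanged to leading order unless $N$ grows very fast. Daudel and Roueff (2024) study the corresponding gradient estimators. We show that the next-order term moves the fitted marginal, and can move it away from the truth by an unbounded number of posterior standard deviations.

Tighter bounds are known to have drawbacks. Turner and Sahani (2011) give time series examples in which a tighter bound yields a more biased estimate, and Rainforth et al. (2018) show that increasing $N$ degrades some gradient estimators. Mattei and Frellsen (2022) show by example that variance can be a poor guide to tightness, and Sherlock (2024) questions tuning by the variance of $z$ in pseudo-marginal MCMC. We are not aware of earlier matching bounds on the harm that added particles can do to a posterior marginal, or of an earlier inconsistency result for variance-tuned VBIL.

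Our tools have known sources. The growth rate and stable limits of sums of exponentially many weights belong to the theory of the random energy model (Derrida, 1981; Ben Arous et al., 2005). The exponential threshold is the importance sampling threshold of Chatterjee and Diaconis (2018). The upper bound uses the principle that selecting one of $N$ samples carries at most $\log N$ of information, as in Russo and Zou (2016).

## 2 VBIL with an importance sampling estimator

Let $\alpha_1,\dots,\alpha_N$ be independent draws from an importance density $h$, which may depend on $\theta$. The error of the log-likelihood estimator is
$$z=\log\frac1N\sum_{i=1}^NW_i,\qquad W_i=\frac{p(\alpha_i|y,\theta)}{h(\alpha_i)}.$$
Put $D_N(\theta)=-\mathbb E(z|\theta)$. By Jensen's inequality,
$$0\le D_N(\theta)\le D_1(\theta)=\mathrm{KL}\big(h\,\|\,p(\cdot|y,\theta)\big).\tag{1}$$
VBIL minimizes a divergence on the space of $(\theta,z)$, which equals
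$$\mathrm{KL}(q\|\pi)+\int q(\theta)D_N(\theta)\,d\theta.\tag{2}$$
Here $N$ may be a constant or a function of $\theta$. We write $q_N$ for the minimizer and $\Delta_N=\mathrm{KL}(q_N\|\pi)$. If $q$ is unrestricted, then $q_N\propto\pi e^{-D_N}$ and the minimum of (2) is $-\log\int\pi e^{-D_N}$.

In the refinement procedure, $q_1(\theta)h(\alpha)$ is the fully factorized VB approximation of the joint posterior. The notation is consistent, because this $q_1$ minimizes (2) when $N=1$.

Throughout, $\phi$ denotes a standard normal density in any dimension, and $c,C$ are positive constants that may change between appearances. We write $e_N$ for the expected maximum of $N$ independent standard normal variables. It is positive for $N\ge2$, and $e_N\sim\sqrt{2\log N}$. All proofs are in the Appendix.

## 3 The effect of the number of particles

In this section $\theta$ is scalar, $N$ is constant, and the variational factors are unrestricted.

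**Assumption A.** *The joint posterior is proportional to $e^{-U(\theta,\alpha)}$, where $U$ is twice continuously differentiable and $\varrho I\preceq\nabla^2U\preceq\kappa\varrho I$ for some $\varrho>0$.*

Under this assumption the fully factorized VB solution exists and is unique. It is characterized by the usual fixed-point equations: the logarithm of each factor is, up to a constant, the expectation of $-U$ over the other factors (Lacker et al., 2024).

**Theorem 1.**

*(i) Under Assumption A, for all $d$ and all $N\ge2$,*
$$\sqrt{\Delta_N}\le\sqrt{\Delta_1}+2\kappa^2\sqrt{\log N}.$$

*(ii) For every $\kappa>1$ there are $c>0$ and $N_0$ with the following property. For every $d$ divisible by 4, some posterior satisfying Assumption A has $\Delta_1\le1/4$ and*
$$\Delta_N\ge c\log N\qquad\text{for all }N_0\le N\le e^{cd}.$$
*This lower bound remains true if $h$ is replaced by any product density for which the minimum of (2) is no larger. It also remains true if $D_N(\theta)$ is replaced, separately at each $\theta$, by its infimum over all product densities.*

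Thus, among well-conditioned posteriors whose VB marginal has bounded error, the worst error after refinement is of order $\log N$.

The reason is weight collapse. In high dimensions the log-likelihood estimate is essentially the largest log weight. Its expectation is roughly the mean log weight plus $e_N$ standard deviations, so VBIL rewards values of $\theta$ at which the weights are more variable. The reward tightens the bound at every $\theta$, but its slope need not point towards the posterior.

## 4 The effect of tuning the variance

We now let $d\to\infty$ along a sequence of models, parameter values and importance densities, with $h$ and $p(\cdot|y,\theta)$ having the same support. For $0\le a\le1$, define
$$h_a(\alpha)\propto h(\alpha)^{1-a}p(\alpha|y,\theta)^a,\qquad I(a)=\mathrm{KL}(h_a\|h_0),\qquad K(a)=\mathrm{KL}(h_a\|h_1).$$

**Assumption B.** *Uniformly in $a\in[0,1]$, the variance of $\log W$ under $h_a$ lies between $cd$ and $Cd$, and the standardized $\log W$ has a density under $h_a$ that converges uniformly to $\phi$.*

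Let $\zeta(2)=\sum_{j\ge1}j^{-2}\approx1.645$.

**Theorem 2.** *Suppose that Assumption B holds, and let $N=N_d$ be any sequence of positive integers.*

*(i) Fix $\sigma^2\in(0,\infty)$ and put*
$$m=\big(1+\sigma^2/\zeta(2)\big)^{-1/2}.\tag{3}$$
*Then $\mathbb V(z|\theta)\to\sigma^2$ if and only if $\log N=I(m)+o(d)$. In that case*
$$\mathbb E(z|\theta)=-K(m)+o(d),\qquad K(m)\ge c(1-m)^2d/2.$$

*(ii) If $\log N\ge I(1)+\delta d$ for a fixed $\delta>0$, then $\mathbb E(z|\theta)\to0$.*

Compare part (i) with (1). To leading order, tuned VBIL has the objective of a classical VB method whose latent factor is fixed at $h_m$. The exponent $m$ does not depend on the model. For $\sigma^2=1$, $4$ and $30$ it is $0.79$, $0.54$ and $0.23$.

The link between $N$ and the mean of $z$ is the one familiar from the random energy model. The statement about tuning also needs convergence of second moments and the exclusion of every other growth rate of $N$.

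The theorem concerns one importance sampler for the whole latent vector. It does not cover products of many low-dimensional estimators, or particle filters, for which a Gaussian limit for $z$ can hold (Bérard et al., 2014).

## 5 Application to linear regression

Let $y\sim\mathcal N(X\beta,\theta^{-1}I_n)$, with $\beta\in\mathbb R^d$, $d<n$ and prior $p(\beta,\theta)\propto1/\theta$. Choose units so that $A=X'X$ has unit diagonal and the residual sum of squares is $n-d$. Let $\alpha$ be $\beta$ minus its least squares estimate. With $\nu=(n-d)/2$ and the shape-rate parameterization, the posterior is
$$\pi=\mathrm{Ga}(\nu,\nu),\qquad\alpha|y,\theta\sim\mathcal N\big(0,(\theta A)^{-1}\big).$$

If $\bar\theta$ is the mean of $q_1$, the VB equations give $h=\mathcal N(0,I/\bar\theta)$ and $q_1=\mathrm{Ga}(n/2,\nu+d/(2\bar\theta))$. They force $\bar\theta=1$, so
$$h=\mathcal N(0,I_d),\qquad q_1=\mathrm{Ga}(n/2,n/2).$$
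In particular, VB gets the posterior mean of $\theta$ exactly right.

**Assumption C.** *As $d\to\infty$, $d/n\to\gamma\in(0,1)$. The eigenvalues $\ell_1,\dots,\ell_d$ of $A$ stay in a compact subset of $(0,\infty)$, and their empirical distribution converges to a law $\rho$ with variance $v>0$.*

For a design with independent standard normal entries this holds almost surely, with $\rho$ the Marchenko-Pastur law and $v=\gamma$ (Bai and Silverstein, 2010). Define
$$c_*=\tfrac12\int\big(\ell^{-1}-1+\log\ell\big)\,\rho(d\ell)>0.$$

We run VBIL with the VB factor $h$ as importance density. The variational family may be any family containing the gamma densities, and $q_N$ may be any member whose objective is within $o(1)$ of the infimum.

**Theorem 3.** *Suppose that Assumption C holds.*

*(i) If $N\ge2$ is constant in $\theta$ and $\log N=o(d)$, then*
$$\Delta_N=\Delta_1+(1+o(1))\,\frac{\gamma(1-\gamma)v}{2}\,e_N^2.$$

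*(ii) If $N$ is constant in $\theta$ and $d^{-1}\log N\to c_0\in(0,c_*)$, then $\Delta_N\asymp d$. Moreover, no subsequence of $q_N$ converges weakly to the point mass at 1.*

*(iii) If $\log N\ge(c_*+\delta)d$ for a fixed $\delta>0$, then $\Delta_N\to0$.*

*(iv) For every $\sigma^2\in(0,\infty)$ there are rules $N(\theta)$ with $\mathbb V(z|\theta)\to\sigma^2$ uniformly on a fixed neighbourhood of 1. For every such rule, both conclusions of (ii) hold.*

By passing to subsequences, parts (i) and (ii) give
$$\Delta_N-\Delta_1\asymp\log N\qquad\text{uniformly for }2\le N\le e^{(c_*-\delta)d},$$
for each fixed $\delta>0$ and large $d$. In this whole range, the best number of particles is one.

Under the model, the true precision tends to 1 in our units, and both $\pi$ and $q_1$ concentrate there. Part (iv) therefore says that variance tuning turns a consistent approximation into an inconsistent one, however small the fixed $\sigma^2$ is.

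As an illustration, take a Gaussian design with $n=2d$. Stirling's formula gives $\Delta_1\to-\frac12\{\gamma+\log(1-\gamma)\}\approx0.10$, and part (i) adds $e_N^2/16$. The limiting error is about $0.49$ with 100 particles and $0.75$ with 1000. The threshold $e^{c_*d}$ is $2^{d/2}$.

Theorem 3 keeps the importance density fixed at the VB factor. In this model, rescaling it to $\mathcal N(0,I/\theta)$ would make $D_N$ constant and remove the error. Theorem 1(ii) shows that optimizing over product importance densities is not a remedy in general.

## 6 Conclusion

With a single high-dimensional importance sampler, the guarantee that VBIL improves a factorized marginal extends neither to every particle count nor to every variance-tuned estimator. For well-conditioned log-concave posteriors and a scalar parameter, it survives with an extra $\sqrt{\log N}$ term whose order cannot be reduced. In regression, the loss appears already at $N=2$ and persists until importance sampling itself becomes accurate. A small and stable variance of the log-likelihood estimator is therefore not sufficient evidence that VBIL has the intended target.

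## Appendix

We use the entropy inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$. We also use the following facts about a density $P$ with $-\nabla^2\log P\succeq\varrho I$. Its marginals satisfy the same bound (Brascamp and Lieb, 1976). It satisfies the log-Sobolev, Talagrand and Poincaré inequalities (Bakry et al., 2014):
$$\mathrm{KL}(Q\|P)\le\frac{\mathbb E_Q|\nabla\log(Q/P)|^2}{2\varrho},\qquad\mathcal W_2^2(Q,P)\le\frac{2\,\mathrm{KL}(Q\|P)}{\varrho},\qquad\mathbb V_Pf\le\frac{\mathbb E_P|\nabla f|^2}{\varrho},\tag{4}$$
where $\mathcal W_2$ is the Wasserstein distance.

The first lemma is a standard weight-collapse estimate; compare Daudel et al. (2023).

**Lemma 1.** *Let $Y$ be a sum of at most $d$ independent centred variables $X_j$ with $\mathbb Ee^{c|X_j|}\le C$, and suppose $s_d^2=\mathbb V(Y)\asymp d$. Let $Y_1,\dots,Y_N$ be independent copies, with $N\ge2$ and $\log N=o(d)$. Then $\mathbb E\max_iY_i$ and $\mathbb E\log(N^{-1}\sum_ie^{Y_i})$ both equal $(1+o(1))e_Ns_d$.*

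*Proof.* The two quantities differ by at most $\log N=o(e_Ns_d)$, so we treat the maximum. By passing to subsequences, assume that $N$ is constant or tends to infinity. In the first case the claim follows from the central limit theorem and $\mathbb E(\max_iY_i/s_d)^2\le N$.

In the second case, Taylor's theorem gives $\log\mathbb Ee^{\lambda Y/s_d}=(1+o(1))\lambda^2/2$ for $\lambda=o(\sqrt d)$. The upper bound follows from
$$\mathbb E\max_iY_i/s_d\le\lambda^{-1}\log\big(N\,\mathbb Ee^{\lambda Y/s_d}\big),\qquad\lambda=\sqrt{2\log N}.$$
For $0<\varepsilon<1$, the Gärtner-Ellis theorem at speed $\log N$ gives
$$\mathbb P\big(Y/s_d>(1-\varepsilon)\sqrt{2\log N}\big)\ge N^{-(1-\varepsilon)^2-o(1)}.$$
So the maximum exceeds this level with probability tending to one. The negative part of $\max_iY_i/s_d$ has mean at most 1, which gives the lower bound. ∎

### Proof of Theorem 1(i)

Rescale so that $\varrho=1$. By the fixed-point equations, $-\log q_1$ and $-\log h$ have Hessians between $I$ and $\kappa I$. The same holds for $-\log\pi$. Here the upper bound follows from
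$$-(\log\pi)''=\mathbb E(\partial_\theta^2U|y,\theta)-\mathbb V(\partial_\theta U|y,\theta).$$

Differentiating under the expectation, which is justified by the linear growth of $\partial_\theta U$, gives
$$(\log q_N)'(\theta)=-\int\partial_\theta U\,d\mu_\theta,\qquad\mu_\theta(E)=\mathbb E\sum_i\frac{W_i}{\sum_jW_j}1\{\alpha_i\in E\}.$$
The probability measure $\mu_\theta$ satisfies $\mu_\theta\le Nh$, so $\mathrm{KL}(\mu_\theta\|h)\le\log N$. Since $\partial_\theta U$ is $\kappa$-Lipschitz in $\alpha$, (4) gives
$$|(\log q_N)'-(\log q_1)'|\le B:=\kappa\sqrt{2\log N}.$$
Applying (4) to $q_1$ then gives $\mathrm{KL}(q_N\|q_1)\le B^2/2$ and $\mathcal W_2(q_N,q_1)\le B$.

Let $\psi=\log(q_1/\pi)$, so that $|\psi''|\le\kappa$. Scores have mean zero, and hence
$$|\mathbb E_{q_1}\psi'|=|\mathbb E_\pi(\log\pi)'-\mathbb E_{q_1}(\log\pi)'|\le\kappa\sqrt{2\Delta_1}.$$
The Poincaré inequality gives $\|\psi'\|_{L^2(q_1)}\le\kappa(\sqrt{2\Delta_1}+1)$. Expanding $\psi$ along an optimal coupling of $q_1$ and $q_N$,
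$$\Delta_N=\mathrm{KL}(q_N\|q_1)+\mathbb E_{q_N}\psi\le\frac{B^2}2+\Delta_1+\kappa B\big(\sqrt{2\Delta_1}+1\big)+\frac{\kappa B^2}2.$$
As $\sqrt{2\log N}\le2\log N$, the right side is at most $\Delta_1+2\kappa^2\sqrt{\Delta_1\log N}+4\kappa^3\log N$. This implies the claim. ∎

### Proof of Theorem 1(ii)

*Step 1: the posterior.* Let $d=4k$, and arrange the coordinates of $\alpha$ into two groups of $k$ disjoint pairs. Put $f(\xi,\xi')=\sin\xi\sin\xi'$. Let $S_r(\alpha)$ be the sum of $f$ over the pairs of group $r$, and $S=(S_1,S_2)$. Define $\chi(t)=\log\mathbb E_\phi e^{tf}$ and $s^2=\mathbb E_\phi f^2$.

Choose $0<\eta\le1/16$ with $(1+8\eta)/(1-8\eta)\le\kappa$. The function $\chi'$ is analytic, bounded and nonzero, so $\chi'(t)/t$ is not constant on $(0,\eta)$. Hence there is $u\in(0,\eta)^2$ that is not parallel to $(\chi'(u_1),\chi'(u_2))$. Choose $b\in\mathbb R^2$ with
$$|b|\le\eta,\qquad b_1\chi'(u_1)+b_2\chi'(u_2)=0,\qquad b\cdot u>0.$$
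With $x(\theta)=\sin(\theta/\sqrt k)$, set
$$U(\theta,\alpha)=\tfrac12\theta^2+\tfrac12|\alpha|^2-\big(u+b\,x(\theta)\big)\cdot S(\alpha).$$
The $\theta\theta$, $\theta\alpha$ and $\alpha\alpha$ blocks of the Hessian of the last term have norms at most $2\eta$, $2\eta$ and $4\eta$. Thus $\|\nabla^2U-I\|\le8\eta$, and Assumption A holds.

Since $\mathbb E_\phi\sin\xi=0$, standard normal factors solve the fixed-point equations, so $q_1=\phi$ and $h=\phi$. The marginal posterior is $\pi\propto\phi e^\omega$, with $\omega(\theta)=k\sum_r\chi(u_r+b_rx(\theta))$. The choice of $b$ gives $\omega'(0)=0$. The bounds on marginal curvature used in part (i) give $|\omega''|\le8\eta\le1/2$. By (4), $\Delta_1\le\mathbb E_\phi\omega'^2\le1/4$. Integration by parts gives $\mathbb E_\pi\theta^2\le2$.

It suffices to find $c>0$ such that $\liminf\Delta_N/\log N\ge c$ along every sequence with $N\to\infty$ and $\log N=o(k)$. Indeed, failure of the theorem with constants $(N_0,c)=(j,1/j)$ for every $j$ would produce a sequence violating this. Fix such a sequence and put $R=s\sqrt{2k\log N}$.

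*Step 2: a bound for all product densities.* For a product density $h$ and $|x|\le3$, define
$$M^h(x)=\mathbb E\log\frac1N\sum_iw(\alpha_i),\qquad w=\frac{\phi\,e^{(u+bx)\cdot S}}{h},\qquad M^*=\sup_hM^h.$$
These functions are convex in $x$. Also $\pi e^{-D_N}$ is proportional to $\phi(\theta)\exp M^h(x(\theta))$, with a constant that does not depend on $h$. Note that $u+bx\ne0$, since the coordinates of $b$ have opposite signs. We claim that
$$M^\phi(x)/R\to|u+bx|,\qquad M^*(x)/R\to|u+bx|.\tag{5}$$

The first limit is Lemma 1, so it remains to bound $M^*$ from above. For $0<a<1$, subadditivity of $w\mapsto w^a$ and Jensen's inequality give
$$M^h(x)\le a^{-1}\log\big(N\,\mathbb E_hw^a\big).$$
The expectation factorizes over pairs. Consider one pair, with product importance density $g$ and coefficient $t$, where $|t|\le1/2$. Let $\mu\propto g^{1-a}(\phi e^{tf})^a$, and let $\bar\mu$ be the product of its two marginals. Put $J=\mathrm{KL}(\mu\|\bar\mu)$ and $J'=\mathrm{KL}(\bar\mu\|\phi)$. Then $\mathrm{KL}(\mu\|\phi)=J+J'$ and $\mathrm{KL}(\mu\|g)\ge J$. Therefore
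$$\begin{aligned}
\frac1a\log\int g^{1-a}(\phi e^{tf})^a&=t\,\mathbb E_\mu f-\mathrm{KL}(\mu\|\phi)-\frac{1-a}a\mathrm{KL}(\mu\|g)\\
&\le t\,\mathbb E_\mu f-J/a-J'\\
&\le a^{-1}\log\mathbb E_{\bar\mu}e^{atf}-J'\\
&\le t\,\mathbb E_{\bar\mu}f+\tfrac12at^2\,\mathbb E_{\bar\mu}f^2+a^2-J'.
\end{aligned}$$
Pinsker's inequality for each marginal gives $|\mathbb E_{\bar\mu}f|\le J'$. Applied to $\bar\mu$, it gives $\mathbb E_{\bar\mu}f^2\le s^2+\sqrt{2J'}$. The last line is thus at most
$$\tfrac12at^2s^2+a^2+\tfrac a8\sqrt{2J'}-\tfrac12J'\le\tfrac12at^2s^2+2a^2.$$
Summing over the pairs,
$$M^*(x)\le a^{-1}\log N+\tfrac12aks^2|u+bx|^2+4ka^2.$$
With $a=\sqrt{2\log N/k}\,/(s|u+bx|)$, which tends to zero, this is $R|u+bx|+O(\log N)$. Since $\log N=o(R)$, (5) follows.

*Step 3: the slope.* In every case covered by the theorem, $q_N\propto\phi e^F$ with $F(\theta)=M(x(\theta))$. Here $M\le M^*$ is convex and
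$$\log\mathbb E_\phi e^F\ge\log\mathbb E_\phi e^{M^\phi(x(\theta))}\ge\mathbb E_\phi M^\phi(x(\theta))=(|u|+o(1))R.\tag{6}$$
The last equality uses (5), whose convergence is uniform on $[-1,1]$ by convexity.

By (5) and (6), $M/R$ is bounded above on $[-3,3]$ and is nonnegative somewhere in $[-1,1]$. By convexity it is uniformly bounded and uniformly Lipschitz on $[-2,2]$. Hence $|F'|\le C\sqrt{\log N}$ almost everywhere, and $\log\mathbb E_\phi e^F\le M(0)+O(\log N)$. With (5) and (6), this gives $M(0)/R\to|u|$.

Every subsequential uniform limit of $M/R$ on $[-2,2]$ is therefore convex, lies below $|u+bx|$, and touches it at $x=0$. Such a limit is differentiable at 0, with slope $b\cdot u/|u|$. By convexity, the slopes of $M/R$ at any points tending to 0 converge to this value. Consequently, uniformly over almost all $\theta$ in any range of size $o(\sqrt k)$ around 0,
$$F'(\theta)=(c_1+o(1))\sqrt{\log N},\qquad c_1=\sqrt2\,s\,\frac{b\cdot u}{|u|}>0.$$

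*Step 4: the error.* Integration by parts gives $\mathbb E_{q_N}\theta^2=1+\mathbb E_{q_N}\theta F'$, so $\mathbb E_{q_N}\theta^2=O(\log N)=o(k)$. It also gives $\mathbb E_{q_N}\theta=\mathbb E_{q_N}F'$, which by Step 3 is $(c_1+o(1))\sqrt{\log N}$. Talagrand's inequality for $\pi$, with $\varrho=1/2$, yields
$$\Delta_N\ge\tfrac14\big(\mathbb E_{q_N}\theta-\mathbb E_\pi\theta\big)^2=\big(c_1^2/4+o(1)\big)\log N.\qquad∎$$

### Proof of Theorem 2

Write $L=\log W$, $\Lambda(a)=\log\mathbb E_hW^a$, $\mu_a=\Lambda'(a)$ and $V_a=\Lambda''(a)$. Then $\mu_a$ and $V_a$ are the mean and variance of $L$ under $h_a$, and
$$I(a)=a\mu_a-\Lambda(a),\qquad K(a)=I(a)-\mu_a,\qquad I'(a)=aV_a,\qquad K'(a)=-(1-a)V_a.$$
Since $K(1)=0$, the lower bound on $K(m)$ follows. Also $\mu_0\le0\le\mu_1$, so $\mu_a=O(d)$. By Assumption B, the density of $L$ under $h$ at $\mu_a+t$ is
$$C_ae^{-at}\big(e^{-t^2/(2V_a)}+o(1)\big),\qquad C_a=\phi(0)V_a^{-1/2}e^{-I(a)},\tag{7}$$
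uniformly in $a\in[0,1]$ and $t\in\mathbb R$.

We use the Gumbel-max identity. Let $Y_i=L_i+G_i$, with independent standard Gumbel variables $G_i$, and let $Y^*=\max_iY_i$. Given the weights, $\mathbb P(Y^*\le x)=\exp(-e^{-x}\sum_iW_i)$. So $Y^*$ has the law of $z+\log N+G$, with $G$ an independent Gumbel variable. Writing $\gamma_E$ for Euler's constant,
$$\mathbb EY^*=\mathbb Ez+\log N+\gamma_E,\qquad\mathbb VY^*=\mathbb Vz+\zeta(2).\tag{8}$$

If $N=1$ then $\mathbb Vz=V_0\to\infty$, so assume $N\ge2$. Let
$$T(x)=\mathbb P(Y_1>x)=\mathbb E\big[1-\exp(-e^{L-x})\big].$$
Define $x_N$ by $T(x_N)=1/N$, and put $Q(t)=NT(x_N+t)$. Then $\mathbb P(Y^*\le x_N+t)=(1-Q(t)/N)^N$.

**Lemma 2.** *Suppose $Q(t)\to e^{-at}$ for every $t$, where $a>0$. Suppose also that, for some $\eta>0$ and $r\to\infty$,*
$$Q(t)\le2e^{-\eta t}\ \ (t\ge0),\qquad Q(-t)\ge\tfrac12e^{\eta t}\ \ (0\le t\le r),\qquad\mathbb E(Y_1-x_N)^2=O(r^4).$$
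*Then $\mathbb EY^*-x_N\to\gamma_E/a$ and $\mathbb VY^*\to\zeta(2)/a^2$.*

*Proof.* Since $Q\le N$, we have $N\to\infty$. Hence $Y^*-x_N$ converges in law to $G/a$. Its upper tail at $t$ is at most $Q(t)$. Its lower tail at $-t$ is at most $\exp(-e^{\eta t}/2)$ for $t\le r$. For $t>r$, separating one of the $N$ variables bounds it by $\exp(-e^{\eta r}/4)\,\mathbb P(Y_1\le x_N-t)$. Thus $(Y^*-x_N)^2$ is uniformly integrable. ∎

Define $a_d\in[0,1]$ so that $\mu_{a_d}$ is the point of $[\mu_0,\mu_1]$ nearest to $x_N$. Pass to a subsequence on which $a_d\to a$.

*Case $0<a<1$.* For $b$ in a compact subset of $(0,1)$, the function $w\mapsto(1-\exp(-e^w))e^{-bw}$ has uniformly exponential tails. Let $J_b$ be its integral. Integrating (7) gives, uniformly in such $b$ and in $t\in\mathbb R$,
$$T(\mu_b+t)=C_bJ_be^{-bt}\big(e^{-t^2/(2V_b)}+o(1)\big).\tag{9}$$
In particular,
$$-\log T(\mu_b)=I(b)+O(\log d).\tag{10}$$
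By (9) with $b=a_d$, Lemma 2 applies with $\eta=a/2$ and $r=\sqrt{V_{a_d}}$. Then (8) and (10) give
$$\mathbb Vz\to\zeta(2)(a^{-2}-1),\qquad\mathbb Ez=\mu_{a_d}-I(a_d)+O(\log d)=-K(a)+o(d).\tag{11}$$

*Case $a=0$.* We show that $Q(t)\to1$ for each $t$. Suppose first that $x_N=\mu_{a_d}$. By (7), the density of $Y_1$ is $O(C_{a_d})$ on any fixed interval around $x_N$. For every fixed $r$,
$$1/N\ge(1-e^{-1})\,\mathbb P(x_N\le L\le x_N+r)=(1-e^{-1}+o(1))\,rC_{a_d}.$$
So $NC_{a_d}\to0$, which gives the claim. If instead $x_N<\mu_0$, then $1/N\ge T(\mu_0)\ge1/4$ for large $d$. The density of $Y_1$ is $O(d^{-1/2})$, and the claim follows again.

Therefore $\mathbb P(Y^*\le x_N+t)=(1-1/N)^N+o(1)$ for every fixed $t$. Since $(1-1/N)^N\in[1/4,e^{-1}]$, mass escapes in both directions, and $\mathbb Vz\to\infty$.

*Case $a=1$.* Put
$$H(x)=e^xT(x)=\mathbb E_{h_1}k(L-x),\qquad k(w)=e^{-w}\big(1-\exp(-e^w)\big).$$
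The function $k$ decreases from 1 to 0, and $0\le-k'(w)\le e^{-|w|}$. By (7), the density of $L$ under $h_1$ at $\mu_b+t$ is
$$\tilde C_be^{(1-b)t}\big(e^{-t^2/(2V_b)}+o(1)\big),\qquad\tilde C_b=C_be^{\mu_b}.$$
Fix $0<\varepsilon\le1/2$. For large $d$ and all $b\in[1-\varepsilon,1]$,
$$0\le H'(\mu_b)\le8\tilde C_b,\qquad H(\mu_b)\ge\frac{k(0)\tilde C_b}{2e\varepsilon},$$
where the second bound comes from integrating over $-1/\varepsilon\le t\le0$. For $x\ge\mu_1$ we have $H(x)\ge1/4$ and $H'(x)=O(d^{-1/2})$. Hence, for large $d$,
$$0\le(\log H)'\le70\varepsilon\qquad\text{on }[\mu_{1-\varepsilon},\infty).$$
Also $x_N-\mu_{1-\varepsilon}\ge c\varepsilon d/2$ eventually. Since $Q(t)=e^{-t}H(x_N+t)/H(x_N)$ and $\varepsilon$ is arbitrary, $Q(t)\to e^{-t}$. Taking $\varepsilon=1/140$, Lemma 2 applies with $\eta=1/2$ and $r=x_N-\mu_{1-\varepsilon}$. It gives
$$\mathbb Vz\to0,\qquad\mathbb Ez=x_N-\log N+o(1)=\log H(x_N)+o(1).\tag{12}$$

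The three cases show that $\mathbb Vz\to\sigma^2$ if and only if $a_d\to m$. By (10), the monotonicity of $T$ and $I'(b)=bV_b$, this is equivalent to $\log N=I(m)+o(d)$. Part (i) now follows from (11).

For part (ii), note that $I(1)=\mu_1$. At $x=\mu_1+\delta d/2$, Chebyshev's inequality gives $H(x)\to1$. So $-\log T(x)=x+o(1)<\log N$, and $x_N>x$. Hence $H(x_N)\to1$, and (12) gives $\mathbb Ez\to0$. ∎

### Proof of Theorem 3

In an eigenbasis of $A$, with coordinates $\xi_j$ that are independent standard normal under $h$,
$$\log W=\tfrac12\sum_j\big\{\log(\theta\ell_j)+(1-\theta\ell_j)\xi_j^2\big\},\qquad\sum_j\ell_j=d.\tag{13}$$

**Part (i).** Let
$$Y(\theta)=\tfrac12\sum_j(1-\theta\ell_j)(\xi_j^2-1),\qquad M(\theta)=\mathbb E\log\frac1N\sum_ie^{Y_i(\theta)},\qquad B=e_N\sqrt{dv/2}.$$
Note that $B=o(d)$. By (13), the objective (2) is $\mathrm{KL}(q\|q_1)-\mathbb E_qM$ plus a constant. Lemma 1 gives
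$$M(\theta)/B\to\sqrt{\theta^2+(1-\theta)^2/v}\qquad(\theta>0).$$
The functions $M$ are convex and differentiable, so their derivatives also converge, locally uniformly. The limiting derivative at 1 equals 1.

Moreover, $M'(\theta)$ is the expectation of a weighted average of $N$ copies of $-\frac12\sum_j\ell_j(\xi_j^2-1)$. Lemma 1, applied to their maximum and minimum, gives $|M'|\le CB$ everywhere.

Put $r(\theta)=M(\theta)-B\theta$ and $q^\circ=\mathrm{Ga}(n/2,n/2-B)$. The objective is then $\mathrm{KL}(q\|q^\circ)-\mathbb E_qr$ plus a constant. Write $\bar r=r-\mathbb E_{q^\circ}r$. Comparison with $q^\circ$ and the entropy inequality give
$$\mathrm{KL}(q_N\|q^\circ)\le\mathbb E_{q_N}\bar r+o(1)\le\tfrac12\mathrm{KL}(q_N\|q^\circ)+\tfrac12\log\mathbb E_{q^\circ}e^{2\bar r}+o(1).$$

Given $\varepsilon>0$, there is a fixed interval around 1 on which $|r'|\le\varepsilon B$ for large $d$. Let $\theta,\theta'$ be independent draws from $q^\circ$, and let $E$ be the event that either lies outside this interval. Its probability is exponentially small in $d$. By Jensen's inequality and symmetry,
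$$\begin{aligned}
\mathbb E_{q^\circ}e^{2\bar r}&\le\mathbb E\cosh\big(2r(\theta)-2r(\theta')\big)\\
&\le\mathbb E\cosh\big(2\varepsilon B(\theta-\theta')\big)+\mathbb E\big[1_E\cosh\big(CB(\theta-\theta')\big)\big]\\
&\le e^{C\varepsilon^2B^2/d}+o(1).
\end{aligned}$$
The last step uses the gamma moment generating function, the Cauchy-Schwarz inequality and $B^2/d=o(d)$. Since $\varepsilon$ is arbitrary and $e_N\ge e_2>0$,
$$\mathrm{KL}(q_N\|q^\circ)=o(e_N^2).\tag{14}$$

Next let $\psi=\log(q^\circ/\pi)$, which is $(d/2)\log\theta-(d/2-B)\theta$ plus a constant. For $|\lambda|\le1$, tilting $q^\circ$ by $e^{\lambda\psi}$ gives a gamma law with shape $s\asymp d$ and mean $\bar\theta=1+O(B/d)$. With $\psi_1$ the trigamma function, the variance of $\psi$ under this law is
$$\frac{d^2}4\Big(\psi_1(s)-\frac1s\Big)+\frac1s\Big(\frac d2-\Big(\frac d2-B\Big)\bar\theta\Big)^2=O(1+B^2/d)=O(e_N^2).$$
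So the centred cumulant generating function of $\psi$ under $q^\circ$ is at most $C\lambda^2e_N^2$ on $[-1,1]$. For $0<\lambda\le1$, the entropy inequality gives
$$|\mathbb E_{q_N}\psi-\mathbb E_{q^\circ}\psi|\le\lambda^{-1}\mathrm{KL}(q_N\|q^\circ)+C\lambda e_N^2.$$
By (14), and because $\lambda$ is arbitrary, the left side is $o(e_N^2)$. Hence $\Delta_N=\mathrm{KL}(q^\circ\|\pi)+o(e_N^2)$.

Finally, $q^\circ$ is $q_1$ rescaled by $t=(1-2B/n)^{-1}$, and $q_1$ has mean 1. Therefore
$$\mathrm{KL}(q^\circ\|\pi)-\Delta_1=\nu(t-1-\log t)\sim\frac{2\nu B^2}{n^2}\sim\frac{\gamma(1-\gamma)v}2e_N^2.$$
This proves (i).

**Verification of Assumption B.** Let $\theta=\theta_d$ be any sequence in $[1/2,2]$. Under $h_a$, the $\xi_j$ are independent centred normals with precisions $1-a+a\theta\ell_j$. So $\log W$ is a constant plus a sum of independent $\chi_1^2$ variables with coefficients
$$c_j=\frac{1-\theta\ell_j}{2(1-a+a\theta\ell_j)}.$$
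These are uniformly bounded, and $\sum_jc_j^2\ge cd$ because $v>0$. This gives the variance bounds and Lyapunov's central limit theorem.

A fixed fraction of the $|c_j|$ must be bounded away from zero. The standardized characteristic function is therefore bounded in modulus by $(1+ct^2/d)^{-cd}$, which is at most $(1+c^2t^2)^{-1}$ for large $d$. Fourier inversion and dominated convergence give the uniform convergence of the densities.

Write $P=1-a+a\theta\ell$. Direct calculation shows that $\Lambda/d$, $I/d$ and $K/d$ converge, uniformly in $a\in[0,1]$ and $\theta\in[1/2,2]$, to
$$\bar\Lambda=\tfrac12\int\{a\log(\theta\ell)-\log P\}\,d\rho,\qquad\bar I=\tfrac12\int\Big\{\frac1P-1+\log P\Big\}d\rho,\qquad\bar K=\tfrac12\int\Big\{\frac{\theta\ell}P-1-\log\frac{\theta\ell}P\Big\}d\rho.$$
In particular $\bar I(1,1)=c_*$. Since Theorem 2 applies along arbitrary sequences $\theta_d$, its conclusions below are uniform near $\theta=1$. For all $\theta>0$ and every rule $N$, (1) gives
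$$0\le D_N(\theta)\le Cd\,(1+\theta+|\log\theta|).\tag{15}$$

**Lemma 3.** *Suppose $D_N/d\to g$ uniformly near 1, where $g$ is continuously differentiable and $g'(1)\ne0$. Then both conclusions of part (ii) hold.*

*Proof.* Take $q=\mathrm{Ga}(\nu,\nu/t)$ with $t$ near 1. By (15) and gamma concentration, its objective divided by $d$ tends to
$$\frac{1-\gamma}{2\gamma}(t-1-\log t)+g(t).$$
For some $t$ this is strictly less than $g(1)$. If $q_N$ converged weakly to the point mass at 1 along a subsequence, then nonnegativity of $D_N$ would make the lower limit of its normalized objective at least $g(1)$. This contradicts near-optimality.

For $E=\{|\theta-1|>\varepsilon\}$, the probability $\pi(E)$ is exponentially small in $d$. The entropy inequality gives $q_N(E)\le(\Delta_N+\log2)/\log(1/\pi(E))$. Hence $\Delta_N=o(d)$ along a subsequence would imply the convergence just excluded, so $\liminf\Delta_N/d>0$. Comparison with $q=\pi$ and (15) give $\Delta_N=O(d)$. ∎

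**Part (ii).** We have $\bar I(0,\theta)=0$, and $\partial_a\bar I>0$ for $a>0$. So for $\theta$ near 1, the equation $\bar I(a,\theta)=c_0$ has a smooth solution $a(\theta)\in(0,1)$. Theorem 2(i), applied with $m=a(\theta)$, shows that $D_N/d$ converges uniformly near 1 to
$$g(\theta)=\bar K(a(\theta),\theta)=c_0-\frac{c_0+\bar\Lambda(a,\theta)}a\bigg|_{a=a(\theta)}.$$
The last expression is stationary in $a$ at $a(\theta)$. Thus, with $a=a(1)$,
$$g'(1)=-\frac{\partial_\theta\bar\Lambda(a,1)}a=\frac{1-a}2\int\frac{\ell-1}{1+a(\ell-1)}\,\rho(d\ell)<0.$$
The inequality holds because $\ell-1$ is nondegenerate with mean zero and is multiplied by a strictly decreasing function of $\ell$. Lemma 3 applies.

**Part (iii).** By continuity of $\bar I(1,\cdot)$ and Theorem 2(ii), $D_N\to0$ uniformly near 1. With (15) and gamma concentration, this gives $\mathbb E_\pi D_N\to0$. Comparison with $q=\pi$ yields $\Delta_N\le\mathbb E_\pi D_N+o(1)\to0$.

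**Part (iv).** Let $m$ be given by (3). By Theorem 2(i), the rule $N(\theta)=\lceil e^{I(m)}\rceil$, with $I$ evaluated at $\theta$, has the required variance. For any rule with that variance, the same theorem gives $D_N/d\to g=\bar K(m,\cdot)$ uniformly near 1. Differentiating,
$$g'(1)=\frac{(1-m)^2}2\int\frac{\ell-1}{\{1+m(\ell-1)\}^2}\,\rho(d\ell)<0,$$
for the same reason as in part (ii). Lemma 3 completes the proof. ∎
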